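\documentclass{elsart}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for Dynamic Asymmetric Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gagie proved that, for any real \(k \geq 1\), a dynamic instantaneous
compression algorithm for $n$ possible messages yields a one-round
protocol in which a server sends \(O (n^{1 / k} \log n)\) bits per
message, and its clients send at most $k$ times the compressed length
plus two bits per message.  We derive this theorem from a single formula
for the lengths of the replies, without code-trees, escape bits or a case
analysis.  When $k$ is an integer, a second argument avoids even
distinguishing likely from unlikely messages and saves the two bits.
\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; Kraft's inequality.
\end{keyword}

\end{frontmatter}

\section{Introduction}
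\label{introduction}

On many networks a bit is cheaper to send from a server to a client than
in the other direction.  Adler and Maggs~\cite{AM01} showed that a server
that knows the distribution of a client's message can spend cheap bits to
save expensive ones.  Gagie~\cite{Gag05} removed the need to know the
distribution.  His server learns from the messages it has already
received, by running a dynamic compression algorithm on them, and gives
each new client a summary of the current code.  With $n$ possible
messages and any \(k \geq 1\), a summary of \(O (n^{1 / k} \log n)\) bits
lets a client whose message has a $b$-bit codeword reply with at most
\(k b + 2\) bits.

Gagie's summary is the top \(\lceil (\log n) / k \rceil\) levels of the
code-tree.  His proof requires an encoding of that partial tree, two
kinds of reply, an escape bit to tell them apart and a length estimate
for each kind.  It is the simplest earlier proof we know.  Similar
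trade-offs have been proved for storing
distributions~\cite{Gag06a,Gag06b}, for adaptive coding in little
memory~\cite{GKN08} and for storing prefix codes~\cite{GNN09,GNNO14}.  As
Table~\ref{earlier} shows, each of those arguments also treats two classes
of messages by two different rules.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}
References & Likely messages & Other messages\\ \hline
\cite{Gag05}
	& 1, then path in truncated tree
	& 0, then index\\
\cite{Gag06a}
	& probability set by rank
	& equal shares of the rest\\
\cite{Gag06b}
	& rounded, rescaled probability
	& equal shares of a reserve\\
\cite{GKN08}
	& 1, then Shannon codeword
	& 0, then index\\
\cite{GNN09,GNNO14}
	& word of a length-limited code
	& shifted index
\end{tabular}
\end{center}
\caption{Earlier ways to approximate a code or a distribution on $n$
messages in roughly $n^{1 / k}$ space while losing roughly a factor of
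$k$ in encoding length.  The second needs \(k \geq 2\) and the last needs
a constant \(k > 1\).}
\label{earlier}
\end{table}

In Section~\ref{lengths} we prove Gagie's theorem, for every real \(k \geq
1\), by writing down how long each reply should be and checking Kraft's
inequality.  All clients follow one rule, and the bound on their replies
holds by definition.  We keep two ideas of Gagie's: the server simulates
the encoder, and only about $n^{1 / k}$ codewords can be shorter than
\((\log n) / k\).  The other ingredients are also known.  Describing a
code by its lengths goes back at least to Schwartz and
Kallick~\cite{SK64}, and limiting lengths by raising small probabilities
is standard (see, e.g.,~\cite{Gag06a,GNNO14}).  Our point is that these
make the rest of the construction unnecessary.  In Section~\ref{digits} we
give a different proof, for integer $k$ only, that does not count short
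codewords at all.

\section{Codeword lengths and asymmetric communication}
\label{lengths}

We take the possible messages to be \(0, \ldots, n - 1\), with \(n \geq
2\), and all logarithms to be binary.  A \emph{dynamic instantaneous
compression algorithm}, such as dynamic Huffman coding~\cite{Knu85},
encodes each message of a sequence $S$ with a prefix-free binary code that
is determined by the preceding messages.  In the communication problem,
each message of $S$ is held by a client that knows none of the others, and
the server deals with the clients in order.  (As in Gagie's protocol, a
client with several messages counts once for each.)  A protocol is
\emph{dynamic} if the server needs no advance knowledge of how the
messages are distributed.  A \emph{round} is a transmission from the
server followed by the client's reply.

The one fact we use is Kraft's~\cite{Kra49}: non-negative integers \(\ell
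(0), \ldots, \ell (n - 1)\) are the codeword lengths of a prefix-free
binary code if and only if \(\sum_x 2^{- \ell (x)} \leq 1\).  To recall
why, identify each string $w$ with the interval \([0.w, 0.w + 2^{- |w|})
\subseteq [0, 1)\), so that prefix-free codes correspond to disjoint
intervals.  Conversely, if we lay intervals of lengths $2^{- \ell (x)}$
end to end from 0, longest first and breaking ties by $x$, then each
starts at a multiple of its length and so corresponds to a string.  We
call the resulting code $C_\ell$; anyone who knows $\ell$ can build it.

\begin{thm}[Gagie~\cite{Gag05}]
\label{main}
Let \(k \geq 1\) be real.  Every dynamic instantaneous compression
algorithm for $n$ possible messages gives a dynamic protocol, with one
round per message and self-delimiting transmissions, in which each client
receives \(O (n^{1 / k} \log n)\) bits.  If the algorithm encodes $S$ in
$B$ bits, then the clients holding $S$ send at most \(k B + 2 |S|\) bits
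altogether.
\end{thm}

\begin{pf}
By running the algorithm on the messages received so far, the server knows
the current codeword length \(b (x)\) of every message $x$.  It sends the
next client the function
\[\ell (x) = 1 + \left\lceil \min \{ k\,b (x),\ \log n \} \right\rceil\ ,\]
and the client replies with the codeword in $C_\ell$ for its message $s$.
This code exists because, as \(k \geq 1\),
\[\sum_x 2^{- \ell (x)}
\leq \frac{1}{2} \sum_x \left( 2^{- b (x)} + \frac{1}{n} \right)
\leq 1\ .\]
The server thus learns $s$ from \(\ell (s) < k\,b (s) + 2\) bits, and
these bounds sum to \(k B + 2 |S|\).

To send $\ell$, it suffices to list the pairs \((x, \ell (x))\) with
\(k\,b (x) < \log n\), preceded by their number, since $\ell$ equals \(1 +
\lceil \log n \rceil\) elsewhere.  Each listed $x$ contributes more than
$n^{- 1 / k}$ to \(\sum_x 2^{- b (x)} \leq 1\), so there are fewer than
$n^{1 / k}$ pairs, of \(O (\log n)\) bits each.
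\qed
\end{pf}

The constant in the server's bound does not depend on $k$.  Moreover, the
proof never requires \(b (x)\) to be an integer, so the server need not
maintain a code at all.  Suppose \(S = s_1, s_2, \ldots\) and the server
has any rule that, given \(s_1, \ldots, s_{i - 1}\), predicts $s_i$ with a
positive probability distribution $p_i$.  Setting \(b (x) = \log (1 / p_i
(x))\), the same proof gives the same bounds with \(B = \sum_i \log (1 /
p_i (s_i))\).

\section{Digits and asymmetric communication}
\label{digits}

Our first proof still singles out the likely messages at one point, when
the server describes $\ell$.  If $k$ is an integer then we can avoid this
too.  A message consists of $k$ digits in base \(\lceil n^{1 / k}
\rceil\), and naming one of its digits should cost no more than naming the
whole message.  Coding the parts of a large symbol separately is a
familiar way to keep codes small (see, e.g., Painsky, Rosset and
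Feder~\cite{PRF16}), although we have not seen it applied to this problem.
It also removes the additive term, as Gagie, Navarro and
Nekrich~\cite{GNN09} did by other means for the expected length of a
static optimal code.

\begin{thm}
\label{integer}
If $k$ is a positive integer, then Theorem~\ref{main} holds with \(k B\)
in place of \(k B + 2 |S|\).
\end{thm}

\begin{pf}
Write each message as $k$ digits in base \(m = \lceil n^{1 / k} \rceil\).
The server runs the algorithm as before and builds a code for each
position $j$: to each value $v$ that is possible in that position, it
assigns a shortest current codeword among the messages whose $j$th digit
is $v$.  Different values get the codewords of different messages, so this
code is prefix-free.  The server splices every node with one child out of
the code's tree, which lengthens no codeword, and sends the $k$ resulting
trees.

The client replies with the codewords for the $k$ digits of its message
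$s$, in order.  Since $s$ itself was a candidate when each of these
codewords was chosen, each has length at most \(b (s)\).  The server thus
learns $s$ from at most \(k\,b (s)\) bits, and these bounds sum to \(k B\).

Each tree has at most $m$ leaves and so fewer than \(2 m\) nodes.  Listing
them in preorder, with a bit per node to mark the leaves and a label per
leaf, takes \(O (k m \log m)\) bits for all $k$ trees.  Since \(m \leq 2
n^{1 / k}\) and hence \(k \log m \leq k + \log n\), this is \(O (n^{1 / k}
\log n)\) when \(k \leq \lceil \log n \rceil\).  For larger $k$, the
protocol for \(\lceil \log n \rceil\) already meets both bounds.
\qed
\end{pf}

This argument does not cover fractional $k$: rounding $k$ up raises the
clients' bound and rounding it down raises the server's.  The theorem in
full rests on the proof in Section~\ref{lengths} alone.

\end{document}
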